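# Integer effects of the tuning parameter in ℓ₀-regularized extraction of random subnetworks from arbitrary noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the objective $\log\|\mathbf U\|_1-\lambda\log\|\mathbf U\|_0$, which Chen, Wu and Hong maximize to extract several subnetworks from a weighted graph on $n$ nodes. We ask how closely a polynomial-time algorithm can match the score of the true subnetworks. We assume that each subnetwork has i.i.d. weights on a constant fraction of its node pairs, and we allow arbitrary nonnegative additive noise. For community (clique) topologies, we match the true score within a factor $n^{\varepsilon}$ for every $\lambda\in(0,1)$. For general topologies, including bipartite ones, we achieve $n^{\delta(\lambda)+\varepsilon}$. The explicit exponent $\delta$ vanishes exactly at $\lambda=1/2,2/3,3/4,\dots$. Our guarantees hold simultaneously for all subcollections of the subnetworks. For guarantees of this kind we prove a conditional converse: the best exponent is positive at every other $\lambda$, and is at least $\delta(\lambda)/2$ when $\lambda\ge1/2$. The converse assumes the hardness of a bipartite detection problem, which we prove to be hard for polynomials of degree $n^{\Omega(1)}$.

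*Keywords:* graph combinatorics, $\ell_0$ norm regularization, low-degree polynomials, network topology, semi-random models

## 1 Introduction

In a group-level connectome study, edge-wise tests produce a nonnegative matrix $\mathbf W$, and the goal is to find subnetworks in which large entries concentrate. The GLEN method of Chen, Wu and Hong (2019) partitions the nodes, lets $\mathbf U$ be the block-diagonal part of $\mathbf W$, and maximizes
$$\log\|\mathbf U\|_1-\lambda\log\|\mathbf U\|_0. \tag{1}$$
Here $\|\mathbf U\|_0$ counts the node pairs inside blocks. The authors take $\lambda=1/2$ by default and discuss values from 0.4 to 0.7. They consider communities as well as bipartite, $k$-partite and rich-club topologies.

For a single subnetwork, the default is essentially the densest subgraph problem, which is solvable in polynomial time (Goldberg, 1984). With many subnetworks, however, (1) is governed by the ratio $e(S)/|S|^{1+\lambda}$ (Lemma 1). The best published guarantee that we know for this ratio is a factor $2n^{\lambda(1-\lambda)}$ on arbitrary graphs (Kawase and Miyauchi, 2018), and it is weakest at the default. This leads to our question. *If the subnetworks are random, as in the GLEN model, but nothing is assumed about the noise, for which $\lambda$ can their score be matched efficiently?*

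The answer depends on the topology and on whether $1/(1-\lambda)$ is an integer. For communities we lose only $n^\varepsilon$ at every $\lambda$. For general topologies we lose $n^{\delta(\lambda)+\varepsilon}$, where $\delta(\lambda)<0.046$ is comparable to the distance from $\lambda$ to $\{0,1/2,2/3,3/4,\dots\}$. Under a hardness assumption that we support by a low-degree bound, this exponent is optimal within a factor of two for $\lambda\ge1/2$, and a polynomial loss is unavoidable at every $\lambda$ where $\delta(\lambda)>0$.

Our model is semi-random in the spirit of Feige and Kilian (2001). Bhaskara et al. (2010) introduced caterpillar counts for dense subgraph problems. Their planted models have a random host graph, and their guarantee for densest $k$-subgraph on arbitrary graphs is $n^{1/4+\varepsilon}$. Khanna and Louis (2020) and Agrimonti et al. (2025) allow non-random hosts, subject to conditions such as expansion or a degree bound. We impose no condition on the host.

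Several of our tools come from earlier work. We use balanced rooted trees (Bukh and Conlon, 2018; Janzer et al., 2022), extension counts (Spencer, 1990), and the conditional low-degree calculation of Dhawan et al. (2023). Hiding one instance among simulated ones is a standard device in hardness amplification (Hirahara and Shimizu, 2023). To our knowledge, the dependence on $\lambda$ described here is new.

## 2 Methods

### 2.1 Background

Fix $\lambda\in(0,1)$ and put $\gamma=1-\lambda$. For a family $\mathcal P$ of disjoint node sets, with all other nodes left as singletons, the *score* is the exponential of (1):
$$\Phi_{\mathbf W}(\mathcal P)=\frac{\sum_{S\in\mathcal P}\sum_{\{i,j\}\subseteq S}w_{ij}}{\big(\sum_{S\in\mathcal P}\binom{|S|}2\big)^{\lambda}},$$
with $0/0=0$. We identify a graph $G$ with its adjacency matrix and write $\varphi_G(S)=e_G(S)/|S|^{1+\lambda}$, where $e_G(S)$ is the number of edges inside $S$. We write $e_G(U_0,U_1)$ for the number of adjacent ordered pairs in $U_0\times U_1$; the two sets may overlap. The symbols $\lesssim$ and $\gtrsim$ hide a factor $(\log n)^{O(1)}$, and $n$ is always large.

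**Lemma 1.** *Let $G$ have $n$ nodes.*

*(a) $\Phi_G(\mathcal P)\le4n^\gamma\max_{S\in\mathcal P}\varphi_G(S)$.*

*(b) Suppose disjoint sets with $\varphi_G\ge\rho>0$ cover $t$ nodes. Then those in some dyadic size class have score at least $\rho\,(t/\log_2n)^\gamma$.*

*Proof.* (a) Discard singletons. Hölder's inequality gives $\sum|S|^{1+\lambda}\le(\sum|S|)^\gamma(\sum|S|^2)^\lambda$, and $|S|^2\le4\binom{|S|}2$.

(b) For some $\sigma$, the sets with sizes in $[\sigma,2\sigma)$ cover $t'\ge t/\log_2n$ nodes. They contain at least $\rho t'\sigma^\lambda$ edges and at most $t'\sigma$ pairs. □

**Input data.** Fix $\theta\in(0,1]$. A *$\theta$-model* consists of disjoint node sets $V_1,\dots,V_C$ of sizes $k_c$, topologies $F_c\subseteq\binom{V_c}2$ with $|F_c|\ge\theta\binom{k_c}2$, and laws $f_c$ on $[0,\infty)$. These may depend on $n$ and are unknown to the algorithm. Communities correspond to $\theta=1$, and balanced bipartite subnetworks are covered by $\theta=1/2$.

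The signal $\mathbf Y$ has independent entries, with law $f_c$ on $F_c$, and is zero elsewhere. For $I\subseteq\{1,\dots,C\}$, let $\mathbf Y^I$ retain only the subnetworks in $I$, and put $\Phi_I^*=\Phi_{\mathbf Y}(\{V_c\}_{c\in I})$. Penalizing $|F_c|$ instead of $\binom{k_c}2$ would change $\Phi^*_I$ by a constant factor only.

An algorithm $\mathcal A$ has *loss exponent* $\alpha$ if, for every sequence of $\theta$-models, with probability $1-o(1)$,
$$\Phi_{\mathbf W}(\mathcal A(\mathbf W))\ge n^{-\alpha}\,\Phi_I^*\qquad\text{for all }I\text{ and all symmetric }\mathbf W\ge\mathbf Y^I. \tag{2}$$
Thus the subcollection and the noise may both be chosen after the signal is seen.

**The exponent.** Define
$$r=\lfloor1/\gamma\rfloor,\quad a=1-r\gamma,\quad b=(r+1)\gamma-1,\quad s=\sqrt{(r+1)a},\quad \delta(\lambda)=\frac{ab}{(1+s)^2}.$$
Then $a\ge0$, $b>0$ and
$$a+b=\gamma,\qquad (r+1)a+rb=1. \tag{3}$$
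In particular $0\le s<1$, and $\delta(\lambda)=0$ if and only if $1/(1-\lambda)$ is an integer.

### 2.2 Extracting subnetworks via rooted trees

**Theorem 1** (Upper bound)**.** *Fix $\lambda\in(0,1)$, $\theta\in(0,1]$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm with loss exponent $\delta(\lambda)+\varepsilon$ on $\theta$-models. If $\theta=1$, it has loss exponent $\varepsilon$.*

This subsection shows how to find one good set in an unweighted graph. Supplement A2 then assembles such sets into a partition. Throughout, let
$$m=\lceil4/\varepsilon\rceil,\qquad h=(r+1)m,\qquad\eta=\varepsilon/8.$$

*Rooted trees:* A rooted tree has a proper colouring by $\{0,1\}$ and an ordered list of $\ell\ge1$ leaves, called roots. It has $v=v_0+v_1\ge1$ unrooted vertices, of which $v_i$ have colour $i$, and it has $e=v+\ell-1$ edges. For a set $J$ of unrooted vertices, let $e(J)$ count the edges meeting $J$. The tree is *$\beta$-safe* if
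$$|J|-\beta e(J)\le v-\beta e\quad\text{for all }J,\text{ including }J=\emptyset.$$

**Lemma 2.** *Let $1\le j\le m$. There are $\beta$-safe trees with the following parameters:*

*(a) $v_0=1$, $v_1=0$, $e=r$, if $\beta\le1/r$;*

*(b) $v=j$, $e=m$, if $\beta\le j/m$;*

*(c) $v_0=m$, $v_1=j$, $e=(r+1)m$, if $\beta\le1/r$ and $(r+1)\beta-1\le j/m$.*

The proof is in Supplement A1.

Let $q=k^{-\beta}$ with $0\le\beta\le1$. A graph $B$ on at most $k$ nodes is *$(k,q)$-spread* if, for each $\beta$-safe tree with at most $h$ edges, every placement of the roots extends to $\lesssim k^vq^e$ injective embeddings in $B$. The one-edge tree shows that its degrees are $\lesssim kq$. We call $B$ *homogeneous* if every set $A$ of its nodes with $|A|q\ge\log^2n$ spans at least $|A|^2q/8$ edges. Both properties survive node deletion.

*The procedure* EXTRACT: Let $G$ have at most $n$ nodes. For a pair $(U_0,U_1)$ of nonempty node sets, put
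$$p=\frac{e_G(U_0,U_1)}{|U_0||U_1|},\qquad H_i=\{x\in U_i:\ x\text{ has more than }n^\eta p|U_{1-i}|\text{ neighbours in }U_{1-i}\}.$$

Take a rooted tree with at most $h$ edges, and let $y_j$ range over the set $U_i$ that has the colour of the $j$th root. Let $Z_\ell(y_1,\dots,y_\ell)$ count the homomorphisms to $G$ that send the roots to $y_1,\dots,y_\ell$ and send each vertex of colour $i$ into $U_i\setminus H_i$. Let $Z_j(y_1,\dots,y_j)$ be the average of $Z_\ell$ over the remaining arguments.

A *child* of the pair is obtained by replacing one set $U_i$ with any of the following, if nonempty:

1. the set $H_i$;
2. the set $\{y\in U_i:Z_j(y_1,\dots,y_{j-1},y)>n^\eta Z_{j-1}(y_1,\dots,y_{j-1})\}$, for any tree, any index $j$ whose root has colour $i$, and any $y_1,\dots,y_{j-1}$;
3. the set $U_{1-i}$, provided $|U_{1-i}|\le n^{-\eta}|U_i|$.

By Markov's inequality, each replacement shrinks $U_i$ by a factor of at least $n^\eta$. Starting from $(V(G),V(G))$, the descendants therefore have depth at most $2/\eta$, and they can all be listed in time $n^{O(h/\eta)}$.

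For each listed pair, say with $|U_0|\le|U_1|$, let $S$ consist of $U_0$ and the $|U_0|$ nodes of $U_1$ that have the most neighbours in $U_0$. Then $e_G(S)\ge p|U_0|^2/2$ and $|S|\le2|U_0|$, so
$$\varphi_G(S)\ge p|U_0|^\gamma/8. \tag{4}$$
EXTRACT returns the set with the largest $\varphi_G$ among these sets and the single edges.

For a $(k,q)$-spread subgraph $B\subseteq G$, call a pair *rich* if $e_B(U_0,U_1)\gtrsim k^2q$.

**Lemma 3** (Descent)**.** *Suppose $kq\ge n^\varepsilon$. Every rich pair either has a rich child, or satisfies*
$$|U_0|^{v_0}|U_1|^{v_1}p^e\ge n^{-3e\eta}\,k^vq^e \tag{5}$$
*for all $\beta$-safe trees with at most $h$ edges. The power of $\log n$ hidden in "rich" may increase from parent to child.*

*Proof.* If $e_B(H_0,U_1)$ or $e_B(U_0,H_1)$ is at least $e_B(U_0,U_1)/3$, a child of type 1 is rich.

Otherwise, the edges of $B$ define a bipartite graph between disjoint copies of $V(B)\cap U_0\setminus H_0$ and $V(B)\cap U_1\setminus H_1$. It has at most $2k$ nodes and $E\gtrsim k^2q$ edges. Repeatedly delete nodes of degree less than $E/(4k)$. This leaves sides $S_0,S_1$ with minimum degree $\gtrsim kq$ and at least $E/2$ edges. Since degrees are $\lesssim kq$, we have $|S_i|\gtrsim k$.

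Suppose (5) fails for a safe tree, and put $\mu=k^vq^e$. Counting homomorphisms one vertex at a time, using the definition of $H_i$, gives
$$Z_0\le(n^\eta p)^e|U_0|^{v_0}|U_1|^{v_1}<n^{-2e\eta}\mu.$$

On the other hand, greedy embedding gives $\gtrsim k(kq)^e=k^\ell\mu$ injective embeddings in $B$ that send colour $i$ into $S_i$. There are at most $k^\ell$ root tuples, and each extends in $\lesssim\mu$ ways. Hence $\gtrsim k^\ell$ tuples, with entries in the sets $S_i$, satisfy $Z_\ell\gtrsim\mu$.

Since $\ell\le e$, each such tuple has $Z_\ell>n^{\ell\eta}Z_0$, and so has an index $j$ with $Z_j>n^\eta Z_{j-1}$. By the pigeonhole principle, some index $j$ and some prefix $y_1,\dots,y_{j-1}$ occur with $\gtrsim k$ different values $y_j\in S_i$. These values all lie in one set of type 2, and each has $\gtrsim kq$ neighbours in $U_{1-i}$ in the graph $B$. The corresponding child is rich. □

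**Lemma 4.** *If $G$ contains a $(k,q)$-spread graph $B$ with $\gtrsim k^2q$ edges, then* EXTRACT *returns a set with*
$$\varphi_G(S)\gtrsim n^{-\delta-\varepsilon}k^\gamma q.$$
*If $B$ is also homogeneous, $\delta$ can be replaced by $0$.*

*Proof.* Write $k=n^\kappa$, so that $k^\gamma q=n^{\kappa(\gamma-\beta)}$. A single edge has $\varphi_G\ge1/4$. We may therefore assume $\kappa(\gamma-\beta)>\delta+\varepsilon$, or $\kappa(\gamma-\beta)>\varepsilon$ in the homogeneous case. In particular, $\beta<\gamma$ and $kq\ge n^\varepsilon$.

The initial pair is rich. Lemma 3 leads in at most $2/\eta$ steps to a rich pair satisfying (5).

In the homogeneous case we also take a step of type 3 whenever one is available. This preserves richness, because each set of a rich pair contains $\gtrsim k$ nodes of $B$. The sizes of the final two sets then differ by a factor of at most $n^\eta$.

Both colourings of each tree are allowed, so we may assume $|U_0|\le|U_1|$. Write $|U_i|=kn^{x_i}$ and $p=qn^{-z}$, so that $x_0\le x_1\le1-\kappa$. Inequality (5) becomes
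$$z\le(v_0x_0+v_1x_1)/e+3\eta. \tag{6}$$
By (4), it suffices to show that $z-\gamma x_0\le\delta+\varepsilon$, or $z-\gamma x_0\le\varepsilon$ in the homogeneous case.

*Homogeneous case.* Apply Lemma 2(b) with $j=\lceil\gamma m\rceil$. Since $x_1\le x_0+\eta$, (6) gives
$$z-\gamma x_0\le1/m+4\eta\le\varepsilon.$$

*General case.* Put $u=(r+1)\beta-1<b\le1$ and $j=\max(1,\lceil um\rceil)$. Parts (a) and (c) of Lemma 2 give
$$z\le\frac{x_0}r+3\eta,\qquad z\le\frac{x_0+(j/m)x_1}{r+1}+3\eta.$$
Average these with weights $rb$ and $(r+1)a$. By (3),
$$z-\gamma x_0\le a\max(u,0)(1-\kappa)+1/m+3\eta.$$
It remains to exclude $au(1-\kappa)>\delta$. We know that $\kappa(b-u)/(r+1)=\kappa(\gamma-\beta)>\delta$. If both inequalities held, then $a>0$ and $\kappa<1$, and Cauchy–Schwarz would give
$$ab=au+a(b-u)>\delta\Big(\frac1{1-\kappa}+\frac{s^2}{\kappa}\Big)\ge\delta(1+s)^2=ab,$$
a contradiction. □

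### 2.3 Graph combinatorics for the lower bound

The role of integers can be seen as follows. In a subnetwork with edge probability $k^{-\beta}$, where $1/(r+1)<\beta<1/r$, sets of $r$ nodes have many common neighbours, while sets of $r+1$ nodes typically have none. Bipartite noise of density $p$ can imitate this with a very large side $R$ and a smaller side $L$ for which $|L|p^r$ is large.

The value of $\varphi$ in such noise is limited by the smaller side, to about $\max(1,|L|^\gamma p)$. When $\gamma<1/r$, this can stay near 1. When $\gamma=1/r$, noise that imitates the subnetwork must itself contain a good solution. This last step is the counting argument behind the bound of Kővári, Sós and Turán (1954).

**The detection problem.** Suppose $1/\gamma$ is not an integer, so that $0<s<1$. Set
$$\nu=\frac1{1+s},\qquad\kappa=\frac{s\nu}2,\qquad\beta=\frac{1+b\nu}{r+1}.$$
Using $(r+1)a=s^2$ and $rb=1-s^2$, we obtain
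$$2\kappa(1-r\beta)=a\nu,\qquad1-(r+1)\beta=-b\nu,\qquad\beta\ge\gamma\nu,\qquad\kappa(\gamma-\beta)=\delta/2. \tag{7}$$
For $0<\varepsilon<\gamma\nu$, let
$$|L|=n^\nu,\quad|R|=n,\quad k=n^\kappa,\quad q=k^{-\beta},\quad p=n^{\varepsilon-\gamma\nu}.$$
We suppress rounding, which does not affect the estimates. The two hypotheses are:

- $\mathbb Q$: we observe $G_0$, which contains each pair in $L\times R$ independently with probability $p$.
- $\mathbb P$: we observe $G_0\cup B$. The independent *block* $B$ is formed by choosing uniform $k$-subsets of $L$ and $R$, and joining each pair between them independently with probability $q$.

**Theorem 2** (Low-degree hardness)**.** *Let $D=k^{\varepsilon/5}$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that, uniformly over polynomials $g$ of degree at most $D$ in the edge indicators,*
$$\big|\mathbb E_{\mathbb P}[g\mid\mathcal E]-\mathbb E_{\mathbb Q}g\big|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}g}.$$

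**Theorem 3** (Reduction)**.** *Suppose $1/(1-\lambda)$ is not an integer. Put $\delta_-=\delta/2$ if $\lambda\ge1/2$, and $\delta_-=\lambda\delta/40$ if $\lambda<1/2$. Suppose a deterministic polynomial-time algorithm has loss exponent $\alpha<\delta_-$ on $1/2$-models. Then, for all sufficiently small $\varepsilon>0$, a randomized polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with both error probabilities tending to zero.*

Theorem 2 is the usual evidence that no such test exists (Bandeira et al., 2022; Dhawan et al., 2023). It is not a proof for all algorithms, and low-degree predictions do fail in some other problems (Buhai et al., 2025). We therefore state the assumption explicitly.

**Corollary 1.** *Assume that, for every $\lambda$ with $1/(1-\lambda)$ non-integral and every sufficiently small $\varepsilon>0$, no randomized polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing errors. Let $\alpha^*(\lambda)$ be the infimum of the nonnegative loss exponents of deterministic polynomial-time algorithms on $1/2$-models. Then*
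$$\alpha^*(\lambda)=0\iff\lambda\in\{1/2,\,2/3,\,3/4,\dots\},$$
*and $\delta(\lambda)/2\le\alpha^*(\lambda)\le\delta(\lambda)$ for all $\lambda\in[1/2,1)$.*

This follows at once from Theorems 1 and 3.

#### 2.3.1 Low-degree tests

*Proof of Theorem 2.* For a bipartite graph $H$ with $v_0$ nodes in $L$, $v_1$ nodes in $R$ and $e$ edges, define
$$\psi_1(H)=v_0+v_1-\beta e,\qquad\psi_0(H)=\nu v_0+v_1-\gamma\nu e.$$
Call $H$ *admissible* if every subgraph $H'$ satisfies $\psi_1(H')\ge-\varepsilon e(H')/2$. Let $\mathcal E$ be the event that all subgraphs of $B$ with at most $D$ edges are admissible.

The expected number of subgraphs of $B$ with $v$ nodes and $e\le D$ edges, where $v<(\beta-\varepsilon/2)e$, is at most
$$(2k)^v(2D)^{2e}q^e\le(8k^{-\varepsilon/10})^e.$$
Summing over $v<e$ and $e\ge1$ shows that $\mathbb P(\mathcal E)\to1$.

We claim that every admissible $H$ satisfies
$$2\kappa\psi_1(H)-\psi_0(H)\le\varepsilon e/2. \tag{8}$$
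A node of $L$ of degree $d$, together with its edges, contributes $1-d\beta$ to $\psi_1$ and $\nu(1-d\gamma)$ to $\psi_0$. By (7),
$$2\kappa(1-d\beta)\le\nu(1-d\gamma)\quad(0\le d\le r),\qquad1-d\beta\le\nu(1-d\gamma)\quad(d\ge r+1).$$
The first inequality is linear in $d$ and holds at $d=0$ and $d=r$. The second is an equality at $d=r+1$, and persists because $\beta\ge\gamma\nu$.

Let $H'$ be obtained by deleting the nodes of $L$ of degree at most $r$. The first inequality shows that this deletion does not decrease the left side of (8). The second gives $\psi_0(H')\ge\psi_1(H')$. Hence the left side of (8) is at most $-(1-2\kappa)\psi_1(H')\le\varepsilon e/2$, as claimed.

Now let $G$ be the observed graph. For edge sets $H$, the functions
$$\chi_H=\prod_{ij\in H}\frac{G_{ij}-p}{\sqrt{p(1-p)}}$$
form an orthonormal basis under $\mathbb Q$. Under $\mathbb P$,
$$\mathbb E[\chi_H\mid B]=\mathbf 1\{H\subseteq B\}\big((1-p)/p\big)^{e/2}.$$
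For $e\le D$, it follows that $\mathbb E_{\mathbb P}[\chi_H\mid\mathcal E]$ vanishes unless $H$ is admissible. In every case it lies between $0$ and
$$\mathbb P(\mathcal E)^{-1}(k/|L|)^{v_0}(k/n)^{v_1}q^ep^{-e/2},$$
where only non-isolated nodes are counted.

At most $|L|^{v_0}n^{v_1}D^{2e}$ edge sets have given parameters $(v_0,v_1,e)$. Their squared coefficients therefore sum to at most $\mathbb P(\mathcal E)^{-2}D^{2e}n^{2\kappa\psi_1-\psi_0-\varepsilon e}$. By (8),
$$\sum_{1\le e(H)\le D}\mathbb E_{\mathbb P}[\chi_H\mid\mathcal E]^2\le\mathbb P(\mathcal E)^{-2}\sum_{e\ge1}e^2\big(D^2n^{-\varepsilon/2}\big)^e=o(1).$$
Expanding $g$ in this basis and applying Cauchy–Schwarz completes the proof. □

#### 2.3.2 From extraction to testing

One block is too small to affect the pooled score. The test therefore adds simulated blocks, and removes them as the algorithm finds them.

*Proof of Theorem 3 for $\lambda\ge1/2$.* Take $\varepsilon$ with $5\varepsilon<\delta/2-\alpha$.

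*The null graph.* The expected number of edges of $G_0$ in a set $S$ is at most $|S|\,|S\cap L|\,p\le n^\varepsilon|S|^{1+\lambda}$. By Chernoff's bound, the probability that $\varphi_{G_0}(S)>n^{2\varepsilon}$ is at most $2^{-n^{2\varepsilon}|S|}$. A union bound gives, with high probability,
$$\varphi_{G_0}(S)\le n^{2\varepsilon}\quad\text{for all }S. \tag{9}$$

Say that $S$ *exposes* a graph $X$ if $X[S]$ has a nonempty subgraph with at least $n^{3\varepsilon}|S|^\lambda$ edges per node. This can be decided in polynomial time (Goldberg, 1984). Under (9), no set exposes $G_0$.

*Many blocks.* Let $B_1,\dots,B_M$ be independent blocks, with $M=|L|/(8k)$. For $I\subseteq\{1,\dots,M\}$, put
$$\mathbf W_I=G_0\cup\bigcup_{c\in I}B_c.$$
The blocks cover at most one eighth of each side. With high probability, every node lies in at most $\log n$ blocks, and every block has, on each side, at least $k/2$ nodes that lie in no other block.

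Condition on the positions of the blocks. Let $V_c$ consist of $k/2$ such private nodes from each side, and let $F_c$ be the complete bipartite graph between them. The edges of $B_c$ in $F_c$ form the signal of a $1/2$-model with Bernoulli$(q)$ weights, and $\mathbf W_I\ge\mathbf Y^I$.

With high probability each $F_c$ carries at least $k^2q/8$ signal edges. By (7), every $I$ with $|I|\ge M/\log n$ then has
$$\Phi^*_I\gtrsim(|I|k)^\gamma k^\gamma q\gtrsim|L|^\gamma n^{\delta/2}. \tag{10}$$

*From a partition to a set.* Let $\mathcal P=\mathcal A(\mathbf W_I)$. Among its parts that contain an edge, choose $S'$ to maximize
$$\rho=\frac{e_{\mathbf W_I}(S')}{|S'\cap L|^\gamma|S'|^{2\lambda}}.$$
Hölder's inequality, as in Lemma 1, gives $\Phi_{\mathbf W_I}(\mathcal P)\le4\rho|L|^\gamma$.

Put $t=|S'\cap L|$. Let $S$ consist of $S'\cap L$ and the $\min(t,|S'\cap R|)$ nodes of $S'\cap R$ of largest degree within $S'$. It retains at least a fraction $t/|S'|$ of the edges. Since $2\lambda\ge1$,
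$$e_{\mathbf W_I}(S)\ge\rho\,t^{1+\gamma}|S'|^{2\lambda-1}\ge\rho\,t^{1+\lambda}.$$
As $|S|\le2t$, we get $\varphi_{\mathbf W_I}(S)\ge\rho/4$. By (2) and (10), with high probability $\varphi_{\mathbf W_I}(S)\ge n^{4\varepsilon}$, simultaneously for all $I$ with $|I|\ge M/\log n$.

By (9), at least half of these edges come from the blocks in $I$. Also $\sum_c|S\cap V(B_c)|\le|S|\log n$. Averaging shows that $S$ exposes some $B_c$ with $c\in I$.

*Removing blocks.* Start with $I=\{1,\dots,M\}$. Compute $S$ from $\mathbf W_I$, delete from $I$ all blocks that $S$ exposes, and repeat until nothing is exposed. With high probability, fewer than $M/\log n$ blocks survive. The set $S$ depends only on the graph $\mathbf W_I$, so the process is symmetric in the blocks. Therefore $B_1$ is exposed at some stage with probability $1-o(1)$.

*The test.* Given $G$, simulate $B_2,\dots,B_M$ and run the same process with $G$ in place of $G_0\cup B_1$. Answer $\mathbb P$ as soon as $S$ exposes $G$. Answer $\mathbb Q$ if a round exposes neither $G$ nor any remaining simulated block. There are at most $M$ rounds.

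Under $\mathbb Q$, the test is correct whenever (9) holds. Under $\mathbb P$, it either answers correctly earlier or follows the symmetric process until $B_1$ is exposed. A set that exposes $B_1$ also exposes $G$, so both errors tend to zero. □

The case $\lambda<1/2$ is proved in Supplement A3.

## 3 Example

We evaluate the bounds over the tuning range discussed by Chen, Wu and Hong. Each entry below is an exponent of $n$, up to an arbitrarily small additive constant. The first row applies to a single set in an arbitrary graph and is included for orientation.

| $\lambda$ | 0.4 | 1/2 | 0.6 | 2/3 | 0.7 |
|---|---|---|---|---|---|
| Kawase–Miyauchi, $\lambda(1-\lambda)$ | 0.24 | 0.25 | 0.24 | 0.222 | 0.21 |
| Random communities (Theorem 1) | 0 | 0 | 0 | 0 | 0 |
| Random subnetworks, any fixed $\theta$ (Theorem 1) | 0.0223 | 0 | 0.0127 | 0 | 0.0075 |
| Conditional lower bound, $\theta=1/2$ (Theorem 3) | 0.0002 | 0 | 0.0064 | 0 | 0.0038 |

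In general, on the interval $[1-\frac1r,\,1-\frac1{r+1})$ we have
$$\lambda=1-\frac1r+\frac{s^2}{r(r+1)},\qquad\delta(\lambda)=\frac{s^2(1-s)}{r(r+1)(1+s)}.$$
The graph of $\delta$ is thus a sequence of arches of the same shape. The $r$th arch peaks at $s=(\sqrt5-1)/2$, with height $(5\sqrt5-11)/(2r(r+1))$.

If $d_1$ and $d_2$ are the distances from $\lambda$ to the ends of its interval, then $ab=d_1d_2/(d_1+d_2)$. Hence $\delta(\lambda)$ lies between $\min(d_1,d_2)/8$ and $\min(d_1,d_2)$.

## 4 Discussion

We have shown that the default $\lambda=1/2$ is a favourable choice even when there are many random subnetworks. The reason is that $2-1/2$ is a Kővári–Sós–Turán exponent, and the same advantage recurs at every $\lambda=1-1/r$. Subject to the assumption in Corollary 1, bipartite subnetworks are strictly harder than communities at all other values.

The guarantees concern the score. Recovery of the true nodes is impossible in this generality, because the noise may contain better subnetworks. The results are also asymptotic: the running time is $n^{O(r/\varepsilon^2)}$, so the algorithm is not a practical replacement for existing software.

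Two questions remain open. The first is to determine $\alpha^*(\lambda)$ exactly; our bounds differ by a factor of two for $\lambda\ge1/2$, and by more for $\lambda<1/2$. The second is whether a loss of $n^\varepsilon$ is possible at $\lambda=1/2$ when the subnetworks, as well as the noise, are arbitrary.

## SUPPLEMENTARY MATERIALS

### A1. Proof of Lemma 2

(a) Take a star with $r$ roots and an unrooted centre of colour 0. It is safe because $1-r\beta\ge0$.

(b) Take a path of $j$ unrooted vertices. Attach $\lfloor im/j\rfloor-\lfloor(i-1)m/j\rfloor-1$ roots to the $i$th vertex, and one further root to the first. This caterpillar has $m$ edges.

The run of path vertices $i+1,\dots,i'$ meets $\lfloor i'm/j\rfloor-\lfloor im/j\rfloor$ edges, and one more if $i'<j$. In either case it meets at least $(i'-i)m/j$ edges. Distinct maximal runs of a set $J$ meet disjoint sets of edges, so $e(J)\ge|J|m/j$. For $\beta\le j/m$, it follows that
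$$|J|-\beta e(J)\le|J|(1-\beta m/j)\le j-\beta m.$$

(c) Subdivide each edge of this caterpillar by an unrooted vertex of colour 0, and attach $r-1$ new roots to that vertex. All other vertices receive colour 1. With $u=(r+1)\beta-1$, the new tree has $v-\beta e=j-um$.

Let $J$ be a set of unrooted vertices, and let $J_1$ be its part on the original path. Charge each edge to its endpoint of colour 0. Then $|J|-\beta e(J)$ equals $|J_1|$ plus one term for each subdividing vertex. That term is $-u$ if the vertex is in $J$. Otherwise it is $-\beta$ times the number of its neighbours in $J_1$.

If $u<0$, every term is at most $-u$, so the total is at most $j-um$.

If $u\ge0$, every term is nonpositive. Moreover $u\le\beta$, since $r\beta\le1$, so each subdividing vertex adjacent to $J_1$ contributes at most $-u$. By part (b) there are at least $|J_1|m/j$ such vertices. The total is therefore at most $|J_1|(1-um/j)\le j-um$. □

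### A2. Proof of Theorem 1

*The algorithm.* For each positive entry $\tau$ of $\mathbf W$, form the graph $G=\{ij:w_{ij}\ge\tau\}$. Take a maximal matching of $G$ as one candidate. Next, run EXTRACT repeatedly, deleting each returned set, until no edge remains. For each initial segment of the resulting list and each dyadic size class, take the sets of that class in the segment as a candidate. Return the candidate with the highest $\Phi_{\mathbf W}$.

*Part 1: a typical signal.* Ignore subnetworks with one node. Give the pairs in $V_c$ independent uniform variables $\xi_{ij}\in(0,1)$. Realize the signal on $F_c$ as a nonincreasing function of $\xi_{ij}$. For each dyadic $q\in[1/k_c,1]$, put
$$B_c(q)=\{ij\in F_c:\xi_{ij}\le q\}.$$
We show that, with high probability, every $B_c(q)$ is $(k_c,q)$-spread.

Fix a safe tree and a placement of its roots. Let $X$ count the extensions, and put $\mu=k_c^vq^e$. Expand $X^t$ as a sum over sequences of $t$ embeddings. Given the earlier embeddings, let $J$ be the set of unrooted vertices that the next one sends to previously unused nodes.

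For each $J$ there are at most $(tv)^vk_c^{|J|}$ choices. The $e(J)$ edges meeting $J$ are new, so they are all present with probability at most $q^{e(J)}$, independently of the earlier edges. Safety gives $k_c^{|J|}q^{e(J)}\le\mu$. Hence
$$\mathbb EX^t\le\big((2tv)^v\mu\big)^t.$$
Take $t=\lceil(h+3)\ln n\rceil$. Markov's inequality gives $X\le3(2tv)^v\mu\lesssim\mu$, except with probability $n^{-h-3}$. A union bound over subnetworks, values of $q$, trees and the at most $n^h$ placements proves the claim.

By Chernoff's bound, with high probability we also have the following whenever $k_cq\ge n^\varepsilon$:

- $B_c(q/2)$ has at least $\theta k_c^2q/8$ edges.
- If $\theta=1$, every $A\subseteq V_c$ with $|A|q\ge\log^2n$ spans at least $|A|^2q/8$ edges of $B_c(q/2)$.

In the second statement the failure probability for one set is $\exp(-\Omega(|A|\log^2n))$, which permits a union bound. These events depend on neither $I$ nor $\mathbf W$, and we assume them from now on.

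*Part 2: reduction to one scale.* Fix $I$ with $\Phi_I^*>0$, and fix $\mathbf W\ge\mathbf Y^I$. Sort the signal weights of the subnetworks in $I$ as $y_1\ge y_2\ge\cdots$. Then
$$\sum_iy_i\le(1+2\ln n)\max_i\,iy_i.$$
So there is $\tau>0$ for which the graphs $B_c^\tau=\{ij\in F_c:Y_{ij}\ge\tau\}$, $c\in I$, have $E$ edges in total, with $\tau E\gtrsim\sum_iy_i$. The graph $G=\{ij:w_{ij}\ge\tau\}$ contains them all and is among those tried by the algorithm. Also $\Phi_{\mathbf W}\ge\tau\Phi_G$.

Let $q_c$ be the smallest dyadic number in $[1/k_c,1]$ with $B_c^\tau\subseteq B_c(q_c)$. Then $B_c^\tau$ is $(k_c,q_c)$-spread. If $q_c\ge2/k_c$, it contains $B_c(q_c/2)$, because both graphs are initial segments in the order given by $\xi$.

By the pigeonhole principle, some $M$ subnetworks with a common $q_c=q$ and with sizes in $[k,2k)$ carry $\gtrsim E$ of these edges. Their degrees are $\lesssim kq$.

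*Part 3: the case $kq<n^\varepsilon$.* These subnetworks contain a matching of size $\gtrsim n^{-\varepsilon}E$, and a maximal matching of $G$ is at least half as large. Its score in $\mathbf W$ is $\gtrsim\tau n^{-\varepsilon}E^\gamma$. The subnetworks in $I$ contain at least $E$ pairs, so $\Phi_I^*\lesssim\tau E^\gamma$. The loss is $\lesssim n^\varepsilon$.

*Part 4: the case $kq\ge n^\varepsilon$.* Here $E\lesssim Mk^2q$, so
$$\Phi_I^*\lesssim\frac{\tau Mk^2q}{(Mk^2)^\lambda}=\tau(Mk)^\gamma k^\gamma q.$$
Each of the $M$ graphs $B_c^\tau$ has $\gtrsim k^2q$ edges, and is homogeneous if $\theta=1$. Their degrees are $\lesssim kq$. Hence there is $t_0\gtrsim Mk$ such that, after any deletion of fewer than $t_0$ nodes, one of them keeps at least half of its edges.

By Lemma 4, EXTRACT returns sets with $\varphi_G\gtrsim n^{-\delta-\varepsilon}k^\gamma q$ until at least $t_0$ nodes are covered. By Lemma 1(b), some candidate has
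$$\Phi_{\mathbf W}\gtrsim\tau\,n^{-\delta-\varepsilon}(Mk)^\gamma k^\gamma q\gtrsim n^{-\delta-\varepsilon}\,\Phi_I^*.$$
When $\theta=1$, the same bound holds with $\delta$ replaced by $0$. Running the argument with $\varepsilon/2$ absorbs the logarithmic factors. □

### A3. Proof of Theorem 3 for $\lambda<1/2$

In this range, large stars centred in $L$ can have a high score. We avoid them by spreading whole copies of the detection problem over a larger node set.

Let $N=n^{20/\lambda}$ and $M=N/(16k)$, and take $\varepsilon$ with $5\varepsilon<\delta/2-20\alpha/\lambda$. Let $G_1,\dots,G_M$ be independent samples from $\mathbb P$. Place each on a set $\Omega_c\subseteq\{1,\dots,N\}$ by an independent uniform injection, so that $|\Omega_c|\le2n$. Put
$$\mathbf W_I=\bigcup_{c\in I}G_c.$$

The planted blocks cover at most $N/8$ nodes. As before, with high probability each block has, on both sides, $k/2$ nodes that lie in no other planted block, and these form a $1/2$-model. For $|I|\ge M/\log n$, the calculation in (10) gives $\Phi_I^*\gtrsim N^\gamma n^{\delta/2}$.

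Let $S$ be the part of $\mathcal A(\mathbf W_I)$ with the largest $\varphi_{\mathbf W_I}$. By (2) and Lemma 1(a), with high probability and for all such $I$,
$$\varphi_{\mathbf W_I}(S)\gtrsim N^{-\alpha}n^{\delta/2},\qquad\text{so}\qquad\varphi_{\mathbf W_I}(S)\ge n^{4\varepsilon}.$$
By Chernoff's bound, with high probability each node lies in at most $n$ of the sets $\Omega_c$. All degrees are then at most $n^2$, which forces $|S|\le n^{2/\lambda}$.

We claim that, with high probability, every set $S$ of size $t\le n^{2/\lambda}$ satisfies
$$\sum_{c:\,|S\cap\Omega_c|\ge2}|S\cap\Omega_c|\le5t. \tag{11}$$
If (11) fails, add its terms one at a time until the sum first exceeds $5t$. This yields $j$ copies with $i$ incidences in $S$, where $5t<i\le6t$ and $j\le i/2\le3t$. The expected number of such configurations is at most
$$N^{t+j}(tj)^i(2n/N)^i\le\big(6nt^2N^{-3/10}\big)^i\le(6n^{-3})^i.$$
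Summing over $t,j\le i$ and over $i$ gives $o(1)$, which proves the claim.

Every edge of $\mathbf W_I[S]$ belongs to a copy counted in (11). By averaging, some $c\in I$ has
$$e_{G_c}(S)\ge\tfrac15n^{4\varepsilon}|S|^\lambda\,|S\cap\Omega_c|>0.$$
Thus $S$ exposes $G_c$.

Now run the removal process and the test of Section 2.3.2 with the copies $G_c$ in place of the blocks $B_c$. Use the input graph as $G_1$ and simulate the others. Under $\mathbb Q$, the input is never exposed when (9) holds; the proof of (9) is valid for every $\lambda$. Under $\mathbb P$, the copies are exchangeable, and with high probability fewer than $M/\log n$ survive. The input is therefore exposed with probability $1-o(1)$. □
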